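# A Teacher Can Be Too Slow: Noise-Induced Collapse in Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The *exponential moving average* (EMA) teacher of non-contrastive self-supervised learning is meant to prevent representation collapse. Ponce et al. (2025) argue that, for linear networks and exact gradients, its nontrivial equilibria are stable for every EMA coefficient $\alpha$. We prove that with stochastic gradients of small step $\eta$, the counterpart of this statement is a *phase transition*. Sampling noise makes the student turn along its orbit of equivalent solutions, and a teacher that is too slow averages this orbit to zero. For smooth nonlinear networks with sufficiently rich noise, the teacher's last layer then decays exponentially for as long as the student has a nondegenerate minimum. In the linear case, *every* full-rank equilibrium loses rank, for every nondegenerate data distribution. With whitened inputs and a symmetric cross-covariance, the representation is driven down to rank one, and permanently to zero if its two leading eigenvalues are close. The same equilibrium survives for a superpolynomial time under a faster teacher. The transition occurs at $1-\alpha\approx\eta^3$ for rotation-invariant data and at $1-\alpha\approx\eta^2$ for an explicit anisotropic family. Aligning the student with the teacher before averaging removes it.

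## 1 Introduction

*Non-contrastive self-supervised learning* trains an encoder and a predictor, together called the *student*, to predict the code that a *teacher* assigns to another view of the same data. A constant code solves this task perfectly, so the teacher must be chosen to prevent such a *collapse*. It is either a detached copy of the encoder (Chen and He, 2021) or an *exponential moving average* of its past weights (Grill et al., 2020).

Ponce et al. (2025) study these procedures as deterministic dynamical systems. In the linear case they show that the full-rank equilibria form algebraic varieties, each consisting of the rotations of one encoder. They argue that these equilibria are stable whatever the EMA coefficient $\alpha$, so that further training cannot destroy them. Their argument meets a zero eigenvalue, attached to a skew-symmetric matrix, and sets it aside as nongeneric. This eigenvalue is always present, because it belongs to the rotations. With exact gradients, it only means that stability should be asked of a variety as a whole. With sampled gradients, noise accumulates along the rotations, and the teacher averages over a set that is not convex.

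**Problem statement.** We consider the EMA procedure with stochastic gradients and ask three questions. (a) Does a stable variety of equilibria survive when the step $\eta$ is small? (b) If not, how slow must the teacher be, and what becomes of the representation? (c) Can stability be restored for slow teachers?

**Main contributions.** Let $1-\alpha$ be of order $\eta^p$ with $p>1$.

1. For smooth nonlinear networks, the iterates follow a noiseless flow when $p<2$ (Proposition 3.3). For large $p$, the student's contribution to the teacher's last layer cancels, and the moving average acts on this layer as pure weight decay (Proposition 3.4).

We then specialize to linear networks with input dimension at least two.

2. When $p>4$, every full-rank equilibrium loses rank after an explicit number of steps, of order $1/(1-\alpha)$ (Proposition 4.2).
3. For whitened inputs, we exhibit an equilibrium that persists when $p<2$ (Proposition 4.3) and is driven to rank one when $p>4$. An explicit eigenvalue condition makes the collapse total and permanent (Proposition 4.4).
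4. The critical exponent is exactly $3$ for rotation-invariant data, and exactly $2$ for a family with correlated prediction residuals (Proposition 4.5).
5. An aligned moving average preserves this representation for every $p>1$ (Proposition 4.6).

The collapse happens with probability tending to one as $\eta\to0$, and it starts while the student solves its regression problem almost exactly. The proofs are in Section 6. They do not use the stability claim of Ponce et al.

### 1.1 Related work

Tian et al. (2021), Tang et al. (2023) and Littwin et al. (2024) analyze non-contrastive learning through deterministic flows. Arbel et al. (2026) classify the stable equilibria of a stop-gradient flow with an optimal linear predictor, and leave the stability of EMA dynamics open. De Melo Costa et al. (2026) linearize at the collapsed state and find that, for real spectra, the EMA rate only sets a time scale. Busbridge et al. (2023) study stochastic limits with $1-\alpha$ proportional to $\eta$, which is $p=1$. In reinforcement learning, slow targets provably stabilize training (Zhang et al., 2021). The classical two-time-scale argument (Borkar, 1997) assumes a single attracting point for the fast variable, whereas our student has a whole orbit.

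The motion of stochastic gradient descent (SGD) along the minimizers of a *fixed* loss is not our contribution. Li et al. (2022), building on Katzenberger (1991), describe it on the time scale $\eta^{-2}$. Chaudhari and Soatto (2018) discuss the circulating currents of SGD, and Kunin et al. (2021) the constraints that symmetry places on its gradients. Closest to us, Pashakhanloo and Koulakov (2023) use a diffusion approximation to derive a rotational diffusion of order $\eta^3$ in a linear autoencoder. There it leaves the learned function unchanged. We study what happens when this motion feeds back into the target.

Chen et al. (2023) and Wang and Jacot (2024) describe other ways in which SGD loses rank, through strong noise and through rare jumps. Our corrector is an instance of the perturbed test function method (Papanicolaou et al., 1977). Aligning before averaging is a known device in model fusion (Singh and Jaggi, 2020) and distributed eigenspace estimation (Charisopoulos et al., 2021).

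## 2 Problem setting

The encoder $f_\theta(x)=A\tilde f(x)\in\mathbb R^n$ ends with a linear layer, and the predictor $h_\psi(z)=\tilde h(Bz)$ begins with one. Here $\tilde f$ and $\tilde h$ are smooth networks, whose weights we collect in $\vartheta$. The student is
$$w=(U,\vartheta),\qquad U=[A\ \ B^T],$$
and $\pi$ is the linear map that extracts the encoder weights $\theta=\pi w$. The teacher has weights $\xi$ and last layer $C$. A pair of views $\zeta=(x,y)$ is drawn from a compactly supported distribution. For a smooth loss $l$ and $\lambda>0$, let
$$F(w,\xi,\zeta)=l[h_\psi\circ f_\theta(x),f_\xi(y)]+\tfrac\lambda2\|w\|^2,\qquad \bar F=\mathbb E_\zeta F .$$

---

**Stochastic EMA algorithm.** For $t=0,1,\dots$, draw a fresh sample $\zeta_t$ and set

(a) $w_{t+1}=w_t-\eta\nabla_wF(w_t,\xi_t,\zeta_t)$;

(b) $\xi_{t+1}=\alpha\xi_t+(1-\alpha)\pi w_{t+1}$.

---

*Throughout, $\varepsilon:=1-\alpha=\kappa\eta^p$, where $\kappa>0$ and $p>1$ are fixed and $\eta\to0$.* The teacher's natural time is $s=\varepsilon t$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\eta^q)$ for every $q$. We write $X_t\approx Y_t$ on a range of times if, for every $\delta>0$, w.o.p. $\|X_t-Y_t\|\le\delta$ on the whole range. Unmarked matrix norms are operator norms.

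An orthogonal matrix $Q$ acts on the student by $Q\cdot w=(QU,\vartheta)$. This leaves $F$ unchanged for every teacher and every sample. We denote the $U$-blocks of parameter vectors $v$ and $g$ by $V$ and $G$. Differentiating the invariance shows that every sample gradient $g=\nabla_wF$ satisfies
$$GU^T=UG^T. \tag{1}$$
Thus every step is orthogonal to the orbit of the current point. A succession of such steps can nevertheless travel along the orbit.

## 3 An averaging perspective

### 3.1 The student and its orbit

**Definition 3.1.** A *regular branch* is a smooth map $\xi\mapsto w^*(\xi)=(U^*,\vartheta^*)$, defined on an open set $\mathcal X$ of teachers, such that $\nabla_w\bar F(w^*,\xi)=0$, the matrix $P=U^*U^{*T}$ is invertible, and the Hessian $H=\nabla_w^2\bar F(w^*,\xi)$ is positive definite on the normal space to the orbit,
$$\mathcal N=\{v:\ VU^{*T}\text{ is symmetric}\}.$$

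A student near the orbit has smooth coordinates $w=Q\cdot(w^*(\xi)+v)$ with $v\in\mathcal N$. Here $Q$ is the orthogonal polar factor of $UU^{*T}$. The normal coordinate $v$ stays small.

**Lemma 3.2.** *Let $\mathcal K\subset\mathcal X$ be compact, let $q>0$, and put $\rho=(\sqrt\eta+\varepsilon/\eta)\log(1/\eta)$. There are $\rho_0>0$ and $t_0=o(1/\varepsilon)$ with the following property. If $\|v_0\|\le\rho_0/2$, then w.o.p., until time $\eta^{-q}$ or until the teacher leaves $\mathcal K$, we have $\|v_t\|\le\rho_0$, and $\|v_t\|\le\rho$ for $t\ge t_0$. If $v_0=0$, one can take $t_0=0$. This holds for any adapted teacher that moves by $O(\varepsilon)$ per step.*

To describe the rotation $Q$, let $\mathcal A(v,g)$ be the solution $X$ of
$$XP+PX=GV^T-VG^T .$$
It is a skew-symmetric matrix, bilinear and antisymmetric in $(v,g)$. The noise $g_\zeta=\nabla_wF(w^*,\xi,\zeta)$ is centered, and lies in $\mathcal N$ by (1). Let $\Gamma$ solve $H\Gamma+\Gamma H=\mathbb E[g_\zeta g_\zeta^T]$ on $\mathcal N$. We define the *angular velocity*
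$$\Omega(\xi)=\mathbb E_{z\sim N(0,\Gamma)}\,\mathcal A(z,Hz).$$
We call the noise *rich* if, for each $\xi\in\mathcal X$, the matrices $\mathcal A(g_\zeta,g_{\zeta'})$ have no common nonzero null vector as $\zeta,\zeta'$ range over the support of the data.

### 3.2 Two regimes for the teacher

On the manifold $\mathcal M=\{(Q\cdot w^*(\xi),\xi)\}$, consider the flow
$$\dot\xi=\pi(Q\cdot w^*(\xi))-\xi,\qquad \dot Q=Q\big[\mathcal A(dw^*[\dot\xi],w^*)+\omega\,\Omega(\xi)\big], \tag{2}$$
where $\omega=1/\kappa$ if $p=2$ and $\omega=0$ otherwise. For $\omega=0$ the flow does not involve the noise. The student remains a minimizer and moves orthogonally to its orbit.

**Proposition 3.3.** *Suppose that $p\le2$, or that $p<3$ and $\Omega=0$ on $\mathcal X$. Start the algorithm on $\mathcal M$.*

*(i) If the solution of (2) exists on $[0,\bar s]$, then $(w_t,\xi_t)\approx(w(\varepsilon t),\xi(\varepsilon t))$ for $\varepsilon t\le\bar s$.*

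*(ii) If the starting point lies in a compact asymptotically stable set $\mathcal E$ of (2), then for all $\delta,q>0$ the iterates remain w.o.p. within $\delta$ of $\mathcal E$ for $\eta^{-q}$ steps.*

A slower teacher obeys a different equation.

**Proposition 3.4.** *Suppose that one of the following holds:*

*(a) $p>2$ and $\Omega$ is invertible on $\mathcal X$;*

*(b) $p>3$, the noise is rich, and $\Omega$ has constant rank on $\mathcal X$;*

*(c) $p>4$ and the noise is rich.*

*Let $\|v_0\|\le\rho_0/2$, and assume that the solution of*
$$\dot\xi=\pi(0,\vartheta^*(\xi))-\xi,\qquad \xi(0)=\xi_0, \tag{3}$$
*stays in the interior of $\mathcal K$ on $[0,\bar s]$. Then $\xi_t\approx\xi(\varepsilon t)$ for $\varepsilon t\le\bar s$. In particular,*
$$C_t\approx e^{-\varepsilon t}C_0 .$$

*Proof sketch.* After a small correction, one step multiplies $Q_t$ on average by $\Lambda=I+\eta^2\Omega+\eta^3\Lambda_4$. We never compute $\Lambda_4$: richness and the orthogonality of $Q_t$ force its symmetric part to be negative definite. Since $\Lambda$ depends on the teacher, and the teacher on past rotations, the two could in principle lock together. We exclude this by bounding the variation of $(I-\Lambda)^{-1}$ with $\xi$. A summation by parts then shows that $U_t$ averages to zero.

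## 4 A phase transition in the linear case

Now let $f_\theta(x)=Ax$, $h_\psi(z)=Bz$ and $f_\xi(y)=Cy$ with $x,y\in\mathbb R^m$, and let $l$ be half the squared distance. Put $\Sigma=\mathbb E[xx^T]$ and $T=\mathbb E[yx^T]$. Step (a) reads
$$U_{t+1}=U_t(I-\eta M_t),\qquad M=\begin{pmatrix}\lambda I&R^T\\R&\lambda I\end{pmatrix},\qquad R=(BAx-Cy)x^T. \tag{4}$$
We write $\bar M$ and $\bar R=BA\Sigma-CT$ for the means. *We assume that $m\ge2$, and that no nonzero polynomial of degree at most two vanishes on the support of $(x,y)$.* This covers densities and sufficiently large generic samples.

An *equilibrium* satisfies $U\bar M=0$ and $C=A$. As in Ponce et al. (2025), these equations give $B^TB=AA^T$ and $B(A\Sigma A^T+\lambda I)=ATA^T$. Hence the ranges of $A$, $B$, $B^T$ and $C$ lie in the range of $A$, and the updates keep them in this fixed subspace. For a run started at an equilibrium of rank $m\le n$, we may therefore take $n=m$, and we do so.

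### 4.1 Loss of rank for arbitrary data

Write $|X|=(X^TX)^{1/2}$.

**Lemma 4.1.** *On $\mathcal X=\{C:\ |CT\Sigma^{-1}|\succ\lambda\Sigma^{-1}\}$ there is a regular branch with rich noise, on which*
$$A^TA=|CT\Sigma^{-1}|-\lambda\Sigma^{-1}.$$
*Every equilibrium of rank $m$ belongs to the corresponding manifold $\mathcal M$.*

**Proposition 4.2.** *Let $p>4$, and start at any equilibrium of rank $m$. Put $S=A_0^TA_0$ and $s_*=\log(1+\mu/\lambda)$, where $\mu$ is the smallest eigenvalue of $S\Sigma$. For every $\bar s<s_*$, on the range $s=\varepsilon t\le\bar s$,*
$$C_t\approx e^{-s}C_0,\qquad A_t^TA_t\approx e^{-s}(S+\lambda\Sigma^{-1})-\lambda\Sigma^{-1}.$$
*The last matrix becomes singular at $s=s_*$.*

The simulations of Ponce et al. use $m=1$. This effect is absent in that case, since a line has no continuous rotations.

### 4.2 Stability and collapse with whitened inputs

*From now on, $\Sigma=I$ and $T$ is symmetric, with eigenvalues $\tau_1\ge\dots\ge\tau_m>2\sqrt\lambda$.* Symmetry holds whenever the two views are exchangeable. We choose a basis in which $T$ is diagonal. Let $r_i$ be the larger root of $r^2-\tau_ir+\lambda=0$. We start at the equilibrium
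$$A_0=B_0=C_0=\operatorname{diag}(r_i),$$
whose variety is $\mathcal E=\{(QA_0,QB_0Q^T,QC_0):Q^TQ=I\}$.

**Proposition 4.3.** *The set $\mathcal E$ is asymptotically stable for (2) with $\omega=0$. If $p<2$, then for all $\delta,q>0$ the iterates remain w.o.p. within $\delta$ of $\mathcal E$ for $\eta^{-q}$ steps.*

**Proposition 4.4.** *Let $p>4$ and $s_i=\log(1+r_i^2/\lambda)$.*

*(i) For every $\bar s<s_2$, on the range $s=\varepsilon t\le\bar s$,*
$$C_t\approx e^{-s}C_0,\qquad A_t^TA_t\approx\lambda\operatorname{diag}\big((e^{s_i-s}-1)_+\big).$$
*The features thus vanish in increasing order of strength, and at most one is left at time $s_2$.*

*(ii) If $r_1^2-r_2^2<\lambda$, then w.o.p. $(A_t,B_t,C_t)\to0$ as $t\to\infty$.*

The gap between the exponents $2$ and $4$ closes in two cases, with different answers.

**Proposition 4.5.** *(i) Suppose that $(Jx,Jy)$ has the law of $(x,y)$ for every orthogonal $J$. Then the conclusion of Proposition 4.3 holds for $p<3$. For $p>3$, w.o.p. $(A_t,B_t,C_t)\to0$.*

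*(ii) Suppose that $y=Tx+\nu$, where the law of $x$ is invariant under sign changes of its coordinates, and $\nu$ is centered and independent of $x$. Let $m$ be even and the $\tau_i$ distinct. Let $N=\mathbb E[\nu\nu^T]$ be block diagonal, with $2\times2$ blocks that are not diagonal. Then the conclusion of Proposition 4.2 holds for all $p>2$. When $m=2$, so do both conclusions of Proposition 4.4.*

In (ii), the rotation is driven by the off-diagonal entries of $\mathbb E[yy^T]$. This matrix does not appear in the deterministic dynamics at all.

### 4.3 Aligning before averaging

Replace step (b) by
$$C_{t+1}=\alpha C_t+(1-\alpha)J_tA_{t+1},\qquad J_t=\arg\min_{J^TJ=I}\|JA_{t+1}-C_t\|_F. \tag{5}$$
This costs one polar decomposition per step.

**Proposition 4.6.** *With the update (5), for every $p>1$ and $q>0$, we have $A_t^TA_t\approx A_0^TA_0$ and $C_t^TC_t\approx C_0^TC_0$ for $t\le\eta^{-q}$.*

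## 5 Conclusions

Under stochastic gradients, the stability of a non-contrastive representation depends on the speed of the teacher. A teacher whose memory is longer than the time the student takes to turn erases the representation. Proposition 4.6 shows that the averaging of misaligned weights is responsible.

Several questions remain. We do not know whether the exponent $4$ can be lowered to $3$ for all data, nor what follows time $s_2$ when $r_1^2-r_2^2\ge\lambda$. The nonlinear results hold only along a regular branch. Our statements are asymptotic, concern plain SGD, and do not cover $\alpha\to1$ at fixed $\eta$. We report no experiments, and do not claim that systems trained with normalization and adaptive optimizers operate beyond the threshold.

## 6 Proofs

We write $\mathbb E_t$ for expectation given the first $t$ samples, $c$ for a positive constant, and $\ell$ for a fixed power of $\log(1/\eta)$. The proofs for Section 3 use only the smoothness and invariance of $F$ and the linearity of $\pi$. Their estimates are uniform over compact sets of initial conditions and over maps $\pi$ of norm at most one.

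**Lemma 6.1.** *Let $L_t$ be adapted, and let $t^\dagger\le t_{\max}$ be a stopping time. For $t<t^\dagger$, suppose that $|L_{t+1}-L_t|\le\beta\le\delta$ when $L_t\le b$, and that $\mathbb E_t[L_{t+1}-L_t]\le-\gamma<0$ when $a\le L_t\le b$. If $\max(L_0,a)+2\delta\le b$, then with probability at least $1-t_{\max}^2e^{-\gamma\delta/\beta^2}$,*
$$L_t\le\max(L_0-\gamma t/2,\ a)+2\delta\qquad\text{for all }t\le t^\dagger .$$

*Proof.* Sum the centered increments at the times $t<t^\dagger$ with $L_t\in[a,b]$. By the Azuma–Hoeffding inequality, this martingale gains more than $\delta+\gamma k/2$ over a given interval of length $k$ with probability at most
$$\exp\big(-(\delta+\gamma k/2)^2/(2k\beta^2)\big)\le e^{-\gamma\delta/\beta^2}.$$
Exclude these events for all intervals. Then any $k$ consecutive steps taken from $[a,b]$ raise $L$ by at most $\delta-\gamma k/2$. A run of such steps begins at time $0$ or at a value below $a+\beta$. The bound follows by induction on $t$, and it keeps $L_t\le b$. ∎

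When $a,b,\delta$ are constants and $\beta,\gamma$ are of order $\eta$, the lemma says that w.o.p. $L$ falls below $a+2\delta$ in $O(1/\eta)$ steps and stays there for any polynomial time.

### Proof of Lemma 3.2

First hold the teacher fixed. By invariance we may take $Q=I$. With $g=\nabla_wF(w^*+v,\xi,\zeta)$, write
$$w^*+v-\eta g=K\cdot(w^*+v'),\qquad K=I+\eta X(v,\eta),\qquad v'=v+\eta\Phi(v,\eta).$$
The functions $X$ and $\Phi$ are smooth, and also depend on $\xi$ and $\zeta$. Since $g_\zeta\in\mathcal N$, we have $X(0,\eta)=0$.

Let $P_v=(U^*+V)U^{*T}$, which is symmetric. Differentiate the polar decomposition of $P_v-\eta GU^{*T}$ at $\eta=0$ and use (1):
$$X(v,0)P_v+P_vX(v,0)=U^*G^T-GU^{*T}=GV^T-VG^T .$$
This is linear in $g$, and $\mathbb Eg=Hv+O(\|v\|^2)$. Also $\Phi(v,0)=-g-(X(v,0)(U^*+V),0)$. Therefore
$$\begin{aligned}X(v,0)&=\mathcal A(v,g_\zeta)+O(\|v\|^2),&\mathbb EX(v,0)&=\mathcal A(v,Hv)+O(\|v\|^3),\\ \Phi(0,0)&=-g_\zeta,&\mathbb E\Phi(v,0)&=-Hv+O(\|v\|^2).\end{aligned} \tag{6}$$
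The teacher's step changes the coordinates by $O(\varepsilon)$, so
$$\mathbb E_t\|v_{t+1}\|^2-\|v_t\|^2=-2\eta v_t^THv_t+O(\eta\|v_t\|^3+\varepsilon\|v_t\|+\eta^2).$$
For small $\rho_0$ and $\rho/2\le\|v_t\|\le\rho_0$, this is at most $-c\eta\|v_t\|^2$. By Jensen's inequality, $\|v_t\|$ then has drift at most $-\gamma$, with $\gamma$ of order $\eta\rho$.

Apply Lemma 6.1 with $a=\rho/2$, $b=\rho_0$, $\delta=\rho/4$ and $\beta=O(\eta)$. The exponent $\gamma\delta/\beta^2$ is at least $c\log^2(1/\eta)$. We may take $t_0=\lceil\rho_0/\gamma\rceil=o(1/\varepsilon)$. ∎

### A corrector for the rotation

Keep the teacher fixed, and put $h=\sqrt\eta$, $z=v/h$ and $z'=v'/h$.

**Lemma 6.2.** *There are matrix polynomials $\varphi_2,\varphi_3,\varphi_4$ on $\mathcal N$ and a matrix $\Lambda_4$, all smooth in $\xi$, such that $\varphi=I+\sum_{j=2}^4h^j\varphi_j$ and $\Lambda=I+\eta^2\Omega+\eta^3\Lambda_4$ satisfy*
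$$\mathbb E[K\varphi(z')]=\varphi(z)\Lambda+O(h^7),\qquad K\varphi(z')-\varphi(z)=O(h^3).$$
*The implied constants grow polynomially in $\|z\|$. If the noise is rich, then $\Lambda_4+\Lambda_4^T\prec0$.*

*Proof.* We have $K=I+h^2X(hz,h^2)$ and $z'=z+h\Phi(hz,h^2)$. For a matrix polynomial $f$, Taylor's formula in $h$ gives
$$\mathbb E[Kf(z')]=f(z)+h^2\sum_{j=0}^4h^j\mathcal L_jf(z)+O(h^7),$$
where each $\mathcal L_j$ maps polynomials to polynomials. By (6),
$$\mathcal L_0=-(Hz)\cdot\nabla+\tfrac12\mathbb E(g_\zeta\cdot\nabla)^2,\qquad \mathcal L_1I=0,\qquad \mathcal L_2I=\mathcal A(z,Hz).$$
The substitution $(h,z)\mapsto(-h,-z)$ shows that $\mathcal L_j$ preserves parity for even $j$ and reverses it for odd $j$.

Call a polynomial *centered* if its mean under $N(0,\Gamma)$ is zero. This Gaussian is invariant for $\mathcal L_0$, so the range of $\mathcal L_0$ consists of centered polynomials. On monomials in an eigenbasis of $H$, the operator $\mathcal L_0$ is triangular, and its only zero diagonal entry belongs to the constants. Hence it is a bijection on the centered polynomials of any bounded degree.

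Starting from $\varphi_0=I$ and $\Lambda_0=0$, we can therefore solve
$$\sum_{i=0}^j\mathcal L_i\varphi_{j-i}=\sum_{i=0}^j\varphi_{j-i}\Lambda_i\qquad(j=1,\dots,4)$$
uniquely for a constant $\Lambda_j$ and a centered $\varphi_j$, smoothly in $\xi$. We find:

- for $j=1$, that $\varphi_1=\Lambda_1=0$;
- for $j=2$, that $\Lambda_2=\Omega$, and $\varphi_2$ is even, of degree at most two, and skew-symmetric;
- for $j=3$, that $\Lambda_3=0$, because $\mathcal L_1\varphi_2+\mathcal L_3I$ is odd.

This proves the first estimate. The second follows from
$$K\varphi(z')-\varphi(z)=h^3\mathcal B(z,g_\zeta)+O(h^4),\qquad \mathcal B(z,g)=\mathcal A(z,g)-d^2\varphi_2[z,g].$$

For the last claim, write $f=\varphi^T\varphi=I+h^3f_3+h^4f_4+O(h^5)$. There is no $h^2$ term because $\varphi_2$ is skew-symmetric. Since $K^TK=I$, splitting $K\varphi(z')$ into its mean and its fluctuation gives
$$\begin{aligned}\mathbb Ef(z')&=\Lambda^Tf\Lambda+h^6\mathbb E_\zeta[\mathcal B^T\mathcal B]+O(h^7)\\&=f+h^6\big(\Lambda_4+\Lambda_4^T+\mathbb E_\zeta[\mathcal B^T\mathcal B]\big)+O(h^7).\end{aligned}$$
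At order $h^5$ this says $\mathcal L_0f_3=0$, so $f_3$ is constant. At order $h^6$ the left side is then $\mathcal L_0f_4$, which is centered. Thus
$$\Lambda_4+\Lambda_4^T=-\mathbb E_{z,\zeta}[\mathcal B^T\mathcal B].$$
Let $u$ be a null vector of this matrix. Then $\mathcal B(z,g_\zeta)u=0$ for all $z$ in the range of $\Gamma$ and all $\zeta$ in the support. That range contains every $g_{\zeta'}$, since $\Gamma=\int_0^\infty e^{-tH}\mathbb E[g_\zeta g_\zeta^T]e^{-tH}dt$. Now $d^2\varphi_2$ is symmetric in its two arguments and $\mathcal A$ is antisymmetric. Exchanging $\zeta$ and $\zeta'$ and subtracting gives $\mathcal A(g_{\zeta'},g_\zeta)u=0$. Richness forces $u=0$. ∎

### Proof of Proposition 3.3

Let $\mathcal K$ be a compact neighborhood of the teachers in question. Stop the process when $\xi_t\notin\mathcal K$ or $\|v_t\|>\rho$. By Lemma 3.2, w.o.p. the second event does not come first.

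Put $b_t=\pi(Q_t\cdot w^*(\xi_t))-\xi_t$. The teacher's step is $\varepsilon b_t+O(\varepsilon\rho)$. Differentiating the polar factor with respect to $\xi$ shows that this step multiplies $Q$ on the right by $I+\varepsilon\Theta_t+O(\varepsilon\rho)$, where $\Theta_t=\mathcal A(dw^*[b_t],w^*)$.

If $p<2$, then (6) and $X(0,\eta)=0$ give
$$Q_{t+1}=Q_t+\varepsilon Q_t\Theta_t+\Delta_t+O(\eta\rho^2+\varepsilon\rho),$$
with martingale differences $\Delta_t=O(\eta\rho)$.

If $p\ge2$, then $\|z_t\|=O(\ell)$. Let $Y_t=Q_t\varphi(z_t)$, with $\varphi$ taken at $\xi_t$, so that $Y_t=Q_t+O(\ell\eta)$. The teacher's step changes $z$ by $O(\varepsilon/h)$, and hence $\varphi$ by $O(\ell\varepsilon h)$. Lemma 6.2 gives
$$Y_{t+1}=Y_t\Lambda(\xi_t)+\varepsilon Q_t\Theta_t+\Delta_t+O(\ell\eta^{7/2}+\ell\varepsilon\eta^{1/2}), \tag{7}$$
with martingale differences $\Delta_t=O(\ell\eta^{3/2})$.

Under the hypotheses, the drift in each case is $\varepsilon$ times the field (2), up to $o(\varepsilon)$. Over $O(1/\varepsilon)$ steps, the squared bounds on the $\Delta_t$ sum to $O(\eta^c)$. The Azuma–Hoeffding and Gronwall inequalities give (i). By a union bound, the same approximation holds on all windows of this length that begin before time $\eta^{-q}$, with the flow restarted from $(Q_t,\xi_t)$.

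For (ii), choose $\delta_1<\delta$ and $\bar s$ such that solutions starting within $\delta_1$ of $\mathcal E$ stay within $\delta/2$ of it, and are within $\delta_1/2$ at time $\bar s$. Apply the approximation, with error $\delta_1/4$, to successive windows of $\bar s/\varepsilon$ steps. ∎

### Proof of Proposition 3.4

The teacher moves by $o(1)$ before time $t_0$. We may therefore begin at $t_0$, stop as above, and use (7). Let
$$W(\xi)=(I-\Lambda)^{-1}=-\eta^{-2}E^{-1},\qquad E=\Omega+\eta\Lambda_4 .$$
We first bound $W$ and its derivatives in $\xi$ near $\mathcal K$.

In case (a), both are $O(\eta^{-2})$.

In cases (b) and (c), Lemma 6.2 gives $u^TEu\le-c\eta\|u\|^2$. Hence $\|E^{-1}\|=O(1/\eta)$ and $\|W\|=O(\eta^{-3})$. The identity
$$\partial E^{-1}=-E^{-1}(\partial\Omega+\eta\,\partial\Lambda_4)E^{-1}$$
gives $\|\partial W\|=O(\eta^{-4})$.

In case (b) this improves. The orthogonal projector $\Pi$ onto $\ker\Omega$ and the pseudo-inverse $\Omega^+$ are smooth. Differentiating $\Omega\Pi=0$ gives $\Pi\,\partial\Omega\,\Pi=0$, so
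$$\partial\Omega=\Omega\,(\Omega^+\partial\Omega)+(\Pi\,\partial\Omega\,\Omega^+)\,\Omega .$$
Both $E^{-1}\Omega=I-\eta E^{-1}\Lambda_4$ and $\Omega E^{-1}$ are bounded. Thus $\|\partial W\|=O(\eta^{-3})$.

In all three cases,
$$\|W\|=O(\eta^{-3}),\qquad \varepsilon(\|W\|+\|\partial W\|)=O(\eta^c). \tag{8}$$
Put $Z_t=W(\xi_t)U^*(\xi_t)$. Multiplying (7) on the right by $Z_t$ gives
$$Y_tU^*(\xi_t)=(Y_t-Y_{t+1})Z_t+\Delta_tZ_t+O\big((\varepsilon+\ell\eta^{7/2})\|W\|\big).$$
Multiply by $\varepsilon$ and sum over at most $\bar s/\varepsilon$ steps. By (8), the three terms on the right are uniformly small:

- The first is $O(\eta^c)$ by summation by parts, since $Y_t$ is bounded and $\xi_{t+1}-\xi_t=O(\varepsilon)$.
- The second is a martingale whose squared increment bounds sum to $O(\ell^2\varepsilon\eta^3\|W\|^2)=O(\ell^2\eta^c)$. It is therefore $o(1)$ w.o.p.
- The third is $O(\eta^c+\ell\eta^{1/2})$.

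Since $U_{t+1}=Y_tU^*(\xi_t)+o(1)$ and $\vartheta_{t+1}=\vartheta^*(\xi_t)+o(1)$, step (b) yields
$$\xi_k=\xi_0+\varepsilon\sum_{t<k}\big[\pi(0,\vartheta^*(\xi_t))-\xi_t\big]+o(1).$$
Gronwall's inequality gives the approximation by (3). It also shows that the teacher does not leave $\mathcal K$. ∎

### Proofs of Lemma 4.1 and Proposition 4.2

We will also need students of smaller width, so we begin with a more general statement.

**Lemma 6.3.** *Let $C$ be invertible. Let $A\in\mathbb R^{k\times m}$ and $B\in\mathbb R^{m\times k}$ have rank $k\ge2$ and satisfy $U\bar M=0$. If $\bar M\succeq0$ has a kernel of dimension $k$, then $H$ is positive definite on $\mathcal N$ and the noise is rich at this point.*

*Proof.* For a perturbation $v=(a,b)$ of $(A,B)$,
$$v^THv=\|(bA+Ba)\Sigma^{1/2}\|_F^2+\operatorname{tr}(V\bar MV^T).$$
Both terms are nonnegative. The kernel of $\bar M$ is the row space of $U$, so the second term vanishes only if $V=XU$ for some $X$. The first then vanishes only if $B(X+X^T)A=0$, that is, only if $X$ is skew-symmetric. Such a $v$ is tangent to the orbit.

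The noise is $g_\zeta=(B^TZ,ZA^T)$ with $Z=R-\bar R$. These matrices $Z$ span $\mathbb R^{m\times m}$. Indeed, if $X$ is orthogonal to all of them, then $x^TX^T(BAx-Cy)$ is constant on the support. Our assumption on the data gives $X^TC=0$, so $X=0$.

Since $B^TB=AA^T$, a rotation brings us to $B=XD$ and $A=DY^T$. Here $D=\operatorname{diag}(d_i)\succ0$, and $X,Y$ have orthonormal columns $X_i,Y_i$. For $i\ne j$, the choices $Z=X_iY_i^T$ and $Z'=X_iY_j^T$ give $G'G^T=d_id_je_je_i^T$. As $P=2D^2$, the matrix $\mathcal A(g,g')$ is a nonzero multiple of $e_je_i^T-e_ie_j^T$. These matrices have no common null vector, and richness follows by bilinearity. ∎

For $C\in\mathcal X$, write $CT\Sigma^{-1}=J|CT\Sigma^{-1}|$ with $J$ orthogonal, and set
$$A^*=(|CT\Sigma^{-1}|-\lambda\Sigma^{-1})^{1/2},\qquad B^*=JA^*.$$
Then $\bar R=-\lambda J$. So $U^*\bar M=0$, and $\bar M$ has the eigenvalues $0$ and $2\lambda$, each with multiplicity $m$. Lemma 6.3 applies.

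At a full-rank equilibrium, $B^TB=AA^T$ gives $B=JA^T$ with $J$ orthogonal. The equation $B^T\bar R=-\lambda A$ gives $\bar R=-\lambda J$. Hence $CT\Sigma^{-1}=J(A^TA+\lambda\Sigma^{-1})$, and the equilibrium lies on $\mathcal M$. This proves Lemma 4.1.

In the linear case, (3) reads $\dot C=-C$. Its solution satisfies $|e^{-s}C_0T\Sigma^{-1}|=e^{-s}(S+\lambda\Sigma^{-1})$, so it lies in $\mathcal X$ exactly for $s<s_*$. Proposition 4.2 now follows from Proposition 3.4(c) and Lemma 3.2. ∎

### Proof of Proposition 4.3

For a positive diagonal teacher in $\mathcal X$, we have $A^*=B^*=D$ with $D^2=CT-\lambda I$. Put $\iota(Z)=(DZ,ZD)\in\mathcal N$. Differentiating the gradient gives
$$H\iota(Z)=\iota(\mathcal HZ),\qquad \mathcal HZ=D^2Z+ZD^2+\lambda(Z-Z^T). \tag{9}$$

Along (2) with $\omega=0$, the student's velocity is the solution of $H\dot w=(B^T\dot CT,\dot CTA^T)$ that is normal to the orbit. Thus $\dot A=\Psi\dot C$ for a linear map $\Psi$ that depends smoothly on the point of $\mathcal M$. The matrix $E=A-C$ obeys $\dot E=(\Psi-I)E$.

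At the starting point, (9) shows that $\Psi$ is similar to $Z\mapsto\mathcal H^{-1}(DZT)$. This map multiplies $Z_{ii}$ by $\tau_i/(2r_i)<1$. With $e=r_i^2+r_j^2$, it acts on $(Z_{ij},Z_{ji})$ by
$$\begin{pmatrix}e+\lambda&-\lambda\\-\lambda&e+\lambda\end{pmatrix}^{-1}\begin{pmatrix}r_i\tau_j&0\\0&r_j\tau_i\end{pmatrix}.$$
Using $\tau_ir_i=r_i^2+\lambda$ to compute the trace and determinant, we find the eigenvalues
$$\frac{r_ir_j}{r_i^2+r_j^2}\qquad\text{and}\qquad\frac{\tau_i\tau_j}{\tau_ir_i+\tau_jr_j}. \tag{10}$$
Both lie in $(0,1)$, the second because $r_i>\tau_i/2$.

A quadratic Lyapunov function for $\Psi-I$ shows that $E$ decays exponentially near the starting point. The speed of the flow is $O(\|E\|)$, so nearby solutions stay nearby and converge to a zero of $E$.

As $\Psi-I$ is invertible, $E$ is a submersion on $\mathcal M$ at this point. Its zero set is locally a manifold of dimension $m(m-1)/2$, and so coincides locally with $\mathcal E$. The flow commutes with $(A,B,C)\mapsto(QA,QBQ^T,QC)$, so the same holds at every point of $\mathcal E$. Proposition 3.3(ii) completes the proof. ∎

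### Proof of Proposition 4.4(i)

We first list the critical points of $\bar F(\cdot,C)$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $CT$. At a critical point $B^TB=AA^T$. After rotating and dropping zero rows of $U$, we have $B=XD$ and $A=DY^T$ as in Lemma 6.3. The equation $U\bar M=0$ becomes
$$CTY=X(D^2+\lambda I),\qquad X^TCT=(D^2+\lambda I)Y^T .$$
So the numbers $d_i^2+\lambda$ form a subfamily $(\sigma_i)_{i\in\mathcal I}$ of the singular values. The value of $\bar F$ is a constant minus $\frac12\sum_i d_i^4$. The *excess loss* $L=\bar F(w,C)-\min\bar F(\cdot,C)$ therefore equals
$$\tfrac12\sum_{i\notin\mathcal I}(\sigma_i-\lambda)_+^2 . \tag{11}$$
At a minimizer, $A^TA=(|CT|-\lambda I)_+$, and $\bar M$ has the eigenvalues $\lambda\pm\min(\sigma_i,\lambda)$.

On bounded sets, $L_t$ has increments $O(\eta)$ and drift $-\eta\|\nabla_w\bar F\|^2+o(\eta)$. Since $\bar F$ is coercive, Lemma 6.1 applies to any compact range of levels that avoids the values (11) while the teacher stays in a compact set.

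Proposition 4.2 proves the claim for $\bar s<s_m$. We continue by induction. Suppose that $k\ge2$, that $s'=s_{k+1}<\bar s<s_k$, and that the claim holds before $s'$. Fix a small $\delta>0$. Begin at $s=s'-\delta$, and stop when $s>\bar s$ or $\|C_t-e^{-s}C_0\|>\sqrt\delta$. All statements below hold w.o.p. up to this stopping time.

*Step 1: the student stays nearly optimal.* We have $\sigma_k\ge\lambda+c$ and $\sigma_{k+1}\le\lambda+O(\sqrt\delta)$, with $c$ independent of $\delta$. Each value (11) is thus either $O(\delta)$ or at least $c^2/2$. The excess loss starts at $o(1)$, so Lemma 6.1 keeps it $O(\delta)$. By compactness, $A_t^TA_t$ differs from the claimed diagonal matrix by an amount that tends to zero with $\delta$.

*Step 2: the teacher crosses the threshold.* Let $\Pi$ project onto the last $m-k$ coordinates. For small $\delta$, Step 1 gives $\|A_tT\Pi\|\le\lambda/4$. Whatever the rotation of the student,
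$$\sigma_{k+1}\le\|C_tT\Pi\|\le\tfrac\lambda4+\big(\lambda e^\delta-\tfrac\lambda4\big)e^{-(s-s'+\delta)}+o(1).$$
For $s\ge s'+2\delta$, this is at most $\lambda(1-\delta)$. The values (11) are then zero or at least $c^2/2$. By Lemma 6.1, the student enters any prescribed neighborhood of the minimizers in $O(1/\eta)$ steps and stays there. These minimizers have rank $k$, and $\bar M\succeq0$ has a kernel of dimension $k$ at each of them.

*Step 3: the lost directions become exponentially small.* Near the minimizers, the sum of any $k+1$ eigenvalues of $\bar M$ is at least some $c_\delta>0$. Take exterior powers in (4). We have
$$\textstyle\bigwedge^{k+1}(I-\eta M)=I-\eta M^{[k+1]}+O(\eta^2),$$
where $M^{[k+1]}$ is symmetric, is linear in $M$, and has the sums of $k+1$ eigenvalues of $M$ as its eigenvalues. Hence
$$\textstyle\mathbb E_t\|\bigwedge^{k+1}U_{t+1}\|_F^2\le(1-c_\delta\eta)\|\bigwedge^{k+1}U_t\|_F^2 .$$
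By Markov's inequality and a union bound, the $(k+1)$-th singular value of $U_t$ is at most $e^{-c'\eta/\varepsilon}$ for all $s\ge s'+3\delta$, where $c'>0$ depends on $\delta$.

*Step 4: the decay resumes.* Divide the remaining time into windows of $\delta'/\varepsilon$ steps. At the start of a window, replace $U_t$ by its best rank-$k$ approximation $J\tilde U$, where $J$ has $k$ orthonormal columns. Run a second copy of the algorithm from there with the same samples. One step is $(1+O(\eta))$-Lipschitz on bounded sets. So for a small constant $\delta'$, the two copies remain within $O(e^{-c'\eta/(2\varepsilon)})$ throughout the window.

By (4), the second copy keeps the form $J\tilde U$. It is the algorithm for a student of width $k$, with $\pi\tilde w=J\tilde A$. By Lemma 6.3 and the implicit function theorem, its minimizers locally form regular branches with rich noise. Finitely many branches cover the compact set of possible teachers, and for small $\delta'$ each window stays inside one of them. Proposition 3.4(c) shows that the teacher follows $\dot C=-C$ on every window, up to $o(1)$.

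The teacher moves by $O(\delta)$ during $[s'-\delta,s'+3\delta]$. Therefore $\|C_t-e^{-s}C_0\|=O(\delta)<\sqrt\delta$ throughout, and the process is not stopped before $\bar s$. Since $\delta$ is arbitrary, this estimate and Step 1 complete the induction. ∎

### Proof of Proposition 4.4(ii)

We first bound the student by the teacher, without assuming that the student is near a minimizer.

*Claim.* Fix $\sigma,\delta>0$ and put $a=(\sigma-\lambda)_+$. While $\|C_tT\|\le\sigma$, and for any polynomial time, w.o.p. the student stays bounded, and after $O(1/\eta)$ steps it satisfies $\|A_t\|^2\le a+\delta$.

By (4), the matrix $E_t=A_tA_t^T-B_t^TB_t$ obeys $E_{t+1}=(1-\eta\lambda)^2E_t+O(\eta^2)$ on bounded sets, and $E_0=0$. So $E_t=O(\eta)$, and $B_t$ is bounded as long as $A_t$ and $C_t$ are.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $AA^T$, and put $L=\sum_i\mu_i^j$ for a large integer $j$. Its drift is
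$$-2j\eta\operatorname{tr}\big[(AA^T)^{j-1}(B^T\bar R+\lambda A)A^T\big]+O(\eta^2)\ \le\ -2j\eta\sum_i\mu_i^j(\mu_i-a)+o(\eta).$$
Here we used $B^TB=AA^T+O(\eta)$, which also shows that $A^T(AA^T)^{j-1}B^T$ has nuclear norm $L+o(1)$.

If $L\ge m(a+\delta/2)^j$, then $\mu_1\ge a+\delta/2$, and the last sum is at least $(a+\delta/2)^j\delta/2-ma^{j+1}$. For large $j$ this is positive, and also $m(a+\delta/2)^j<(a+\delta)^j$. Lemma 6.1 proves the claim.

The smaller root of $r^2-\tau_1r+\lambda$ is $\lambda/r_1$. It follows that
$$\tau_1\sqrt{(\sigma-\lambda)_+}<\sigma\qquad\text{for }0<\sigma<\sigma_-:=\lambda(r_1^2+\lambda)/r_1^2 .$$
By hypothesis,
$$\|e^{-s_2}C_0T\|=\lambda\,\frac{r_1^2+\lambda}{r_2^2+\lambda}<\sigma_- .$$
Using (i), choose $\bar\sigma<\sigma_-$ and $c>0$ such that w.o.p. $\|C_tT\|\le\bar\sigma-c$ at a time shortly before $s_2/\varepsilon$. Take $c$ small enough that $\tau_1\sqrt{(\sigma-\lambda)_+}\le\sigma-4c$ on $[\lambda/2,\bar\sigma]$.

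Suppose that $\|C_tT\|\le\sigma-c$ for some $\sigma$ in this interval. After $O(1/\eta)$ steps, during which the teacher moves by $o(1)$, the claim gives $\|A_tT\|\le\sigma-3c$. By convexity of the norm, $\|C_tT\|$ stays below $\sigma$, and it is below $\sigma-2c$ after $1/\varepsilon$ more steps. We may then lower $\sigma$ by any amount up to $c$. Finitely many rounds bring us to $\sigma=\lambda/2$.

At this level $2\langle CT,BA\rangle\le\frac\lambda2\|U\|_F^2$, so (4) gives
$$\mathbb E_t\|U_{t+1}\|_F^2\le(1-\eta\lambda/2)\|U_t\|_F^2 .$$
After another $1/\varepsilon$ steps, w.o.p. $\|U_t\|_F^2\le e^{-\lambda\eta/(4\varepsilon)}$. By the maximal inequality for nonnegative supermartingales, w.o.p. $\|U_t\|_F$ never again reaches $\lambda/(2\tau_1)$. On this event $\|C_tT\|\le\lambda/2$ forever, so the contraction continues and $U_t\to0$ almost surely. Its moving average $C_t$ also tends to zero. ∎

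### Proof of Proposition 4.5

(i) Here $T$ is a multiple of the identity. Fix $C\in\mathcal X$. Orthogonal changes of the input, output and hidden coordinates conjugate $\Omega$. They reduce us to a positive diagonal $C$ with $A^*=B^*=D$.

For a diagonal sign matrix $J$, the isometry $(A,B)\mapsto(JAJ,JBJ)$ fixes $w^*$ and preserves the law of the sample loss. It therefore preserves $H$ and $\Gamma$, and it sends $\mathcal A$ to $J\mathcal AJ$. Hence $\Omega=J\Omega J$ for all such $J$. A skew-symmetric matrix with this property is zero.

For $p<3$, apply Proposition 3.3(ii). For $p>3$, Proposition 3.4(b) gives the conclusion of Proposition 4.2. All the $s_i$ are equal, so this is also the conclusion of Proposition 4.4(i). The proof of Proposition 4.4(ii) uses only that conclusion and $p>1$.

(ii) Consider a teacher $C=e^{-s}C_0=\operatorname{diag}(c_i)$ with $s<s_m$. The noise is $\iota(R-\bar R)$, where $R=-(\lambda x+C\nu)x^T$. By (9), the Gaussian $N(0,\Gamma)$ is the law of $\iota(Z)$ for a Gaussian matrix $Z$.

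Denote symmetric and skew-symmetric parts by the superscripts $+$ and $-$. For $v=\iota(Z)$ and $g=\iota(\mathcal HZ)$, direct multiplication gives
$$GV^T-VG^T=2D\,[D^2,(Z^+)^2-(Z^-)^2]\,D,$$
where the bracket is the commutator. Since $P=2D^2$,
$$\Omega_{ij}=\frac{d_id_j(d_i^2-d_j^2)}{d_i^2+d_j^2}\sum_k\mathbb E\big[Z^+_{ik}Z^+_{jk}+Z^-_{ik}Z^-_{jk}\big].$$
The map $\mathcal H$ multiplies $Z^+_{ik}$ by $d_i^2+d_k^2$, and $Z^-_{ik}$ by $d_i^2+d_k^2+2\lambda$. By the equation defining $\Gamma$, each expectation above is the corresponding covariance of $R$ divided by the sum of the two rates.

For $i\ne j$, the term $xx^T$ contributes nothing, by sign symmetry. With $\chi_k=\delta_{ik}+\delta_{jk}$, we obtain
$$\operatorname{Cov}(R^\pm_{ik},R^\pm_{jk})=\tfrac14c_ic_jN_{ij}(1\pm\chi_k).$$
Thus $\Omega_{ij}$ is a strictly positive multiple of $(d_i^2-d_j^2)N_{ij}$. The $d_i$ are distinct, so $\Omega$ is block diagonal with nonzero skew-symmetric $2\times2$ blocks.

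It follows that $\Omega$ is invertible on a neighborhood of the segment $\{e^{-s}C_0:0\le s<s_m\}$. Proposition 3.4(a) gives the conclusion of Proposition 4.2 for $p>2$. When $m=2$ we have $s_m=s_2$, and we conclude as in (i). ∎

### Proof of Proposition 4.6

For invertible $A$ and $C$, the aligned matrix $JA$ in (5) is smooth in $(A,C)$, and it is unchanged when $A$ is rotated. Let $\hat A(C)$ be its value at $A^*(C)$. By Lemma 3.2, w.o.p.
$$C_{t+1}=C_t+\varepsilon(\hat A(C_t)-C_t)+O(\varepsilon\rho)$$
for $t\le\eta^{-q}$, as long as $\Xi_t=C_t^TC_t$ stays in a small neighborhood of $S=\operatorname{diag}(r_i^2)$.

Put $\mathcal G(\Xi)=(T\Xi T)^{1/2}-\lambda I$, so that $\hat A^T\hat A=\mathcal G(\Xi)$ and $\mathcal G(S)=S$. Then
$$\Xi_{t+1}=\Xi_t+\varepsilon\big[\mathcal G(\Xi_t)-\Xi_t-(\hat A-C_t)^T(\hat A-C_t)\big]+O(\varepsilon\rho).$$
By optimality of the alignment,
$$\|\hat A-C\|_F\le\|\mathcal G(\Xi)^{1/2}-\Xi^{1/2}\|_F=O(\|\Xi-S\|_F),$$
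so the last term in the bracket is of second order. The derivative of $\mathcal G$ at $S$ multiplies the entry $(i,j)$ by the second number in (10), which lies in $(0,1)$. Hence
$$\|\Xi_{t+1}-S\|_F\le(1-c\varepsilon)\|\Xi_t-S\|_F+O(\varepsilon\rho).$$
It follows that $\|\Xi_t-S\|_F=O(\rho)$, so $\Xi_t$ does not leave the neighborhood. Finally, $A_t^TA_t=\mathcal G(\Xi_t)+O(\rho)=S+O(\rho)$. ∎
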